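\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\title{On the Minimality of the Time-changed Erlang Queue with Multiple Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the distribution of the number of customers in a time-changed Erlang queue can be obtained from a simpler Erlang queue with another independent time change. All queues start empty, and $l$ denotes the largest batch size. For $l=1$, even the server can be removed. For $l\geq2$ and the inverse stable time change, no reduction exists: the distribution at one instant determines the number of phases, all the rates and the law of the random time, up to the unit of time. For $l\geq3$, this holds for every random time whose exponential moments are all finite. For arbitrary random times and a known batch size distribution, we give a necessary and sufficient condition for the number of phases and the load to be determined. It is met by all batch size distributions with maximum $l$ exactly when $l$ is even or $l=3$.
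\end{abstract}

\maketitle

\section{Introduction}
In the Erlang queue $M/E_k/1$, a single server takes each customer of a Poisson stream through $k$ exponential phases. Its transient behaviour was worked out by Luchak (1956) and Griffiths {\it et al.} (2006). If the Poisson stream is replaced by the generalized counting process (GCP) of Di Crescenzo {\it et al.} (2016), customers come in batches of sizes $1,2,\dots,l$.

Several authors have evaluated such queues at an independent random time. Cahoy {\it et al.} (2015) and Ascione {\it et al.} (2020) applied an inverse stable subordinator to the $M/M/1$ and $M/E_k/1$ queues. Pote and Kataria (2025a) did so for the Erlang queue with GCP input. They wrote its state probabilities as series of Mittag-Leffler functions over as many as $2l+1$ free indices. Other time changes are treated in Dhillon and Kataria (2025) and Pote and Kataria (2025b).

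One may hope to improve these formulas by moving part of the queue into the time change. The same distribution would then come from a queue with fewer phases, smaller batches or no server. In this paper, we study when this is possible. We require only that the number of customers have the same distribution at one instant. The phases need not match, and the new random time is arbitrary.

The closest work that we know of takes one of the two ingredients as given. Belomestny and Schoenmakers (2014) recover the law of an independent random time from the value of a known L\'evy process at that time. Cahoy {\it et al.} (2015) estimate the parameters of a queue whose time change is assumed to be inverse stable. Here, both the queue and the time change are unknown. Our starting point is the distributional form of Little's law (see Keilson and Servi (1988)), in the transient version of Bertsimas and Mourtzinou (1997). We also borrow a concentration argument from Wiman--Valiron theory (see Hayman (1974)).

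In Section \ref{s2}, we derive the identities that are needed later and treat $l=1$. In that case the number of customers is mixed Poisson, and any two queues have a common distribution at suitable bounded random times.

In Section \ref{s3}, we show that two or more batch sizes change the answer. For $l\geq2$ and the inverse stable time change, an Erlang queue with the same distribution must have the same $k$ and $l$. Up to the unit of time, it must also have the same rates and the same law of the random time. For $l\geq3$, this holds for every random time whose exponential moments are all finite.

In Section \ref{s4}, we show that the moment condition cannot be dropped. We then fix the batch size distribution, allow arbitrary random times, and characterize when $k$ and the load are determined. They always are if $l$ is even or $l=3$. For every other $l$, we construct counterexamples.

\section{Erlang queue with multiple arrivals at a random time}\label{s2}
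Batches of size $j$ arrive at rate $\lambda_j\geq0$, $1\leq j\leq l$, where $\lambda_l>0$. Put
\begin{equation*}
\lambda=\sum_{j=1}^l\lambda_j,\qquad C(y)=\sum_{j=1}^{l}\lambda_j(y^j-1).
\end{equation*}
Customers are served in order of arrival, each in $k$ exponential phases of rate $\nu=k\mu$. The system is empty at time $0$. We denote this queue by $(C,k,\mu)$. We also admit $\mu=0$, with $k=1$, which is the GCP without a server.

Let $\mathcal{L}(t)$ be the number of phases in the system, and let $\N(t)=\lceil\mathcal{L}(t)/k\rceil$ be the number of customers. We use two facts from Pote and Kataria (2025a), Section 2. The probabilities $p_n(t)=\Pr(\mathcal{L}(t)=n)$, taken as zero for $n<0$, solve
\begin{equation}\label{fwd}
p_n'=-(\lambda+\nu\mathbf{1}_{n\geq1})p_n+\nu p_{n+1}+\sum_{j=1}^l\lambda_jp_{n-jk},\quad n\geq0.
\end{equation}
With $H(x)=C(x^k)+\nu(1/x-1)$, their generating function is
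\begin{equation}\label{G}
G(x,t)=e^{tH(x)}+\nu\Big(1-\frac1x\Big)\int_0^tp_0(u)e^{(t-u)H(x)}\dd u.
\end{equation}
As $G(\cdot,t)$ is entire, \eqref{G} holds for all $x\neq0$.

Let $w(x)=(1+x+\dots+x^{k-1})/k$. Summing over the $k$th roots of $y\neq0$ gives
\begin{equation}\label{w}
\sum_{x^k=y}w(x)x^n=y^{\lceil n/k\rceil},\quad n\in\mathbb{Z}.
\end{equation}
Hence,
\begin{equation}\label{PG}
P(y,t):=\E y^{\N(t)}=\sum_{x^k=y}w(x)G(x,t).
\end{equation}

A {\it clock} is a random variable $T$ with values in $(0,\infty)$ that is independent of the queue. A {\it model} is a queue together with a clock, and its {\it law} is the distribution of $\N(T)$. Wherever the expectations exist, we write
\begin{equation*}
A(z)=\E e^{zT},\qquad P(y)=\E P(y,T).
\end{equation*}
On the unit disc, $P$ is the generating function of the law. Note that $P(0)>0$. For $c>0$, the queue $(cC,k,c\mu)$ with a clock distributed as $T/c$ has the same law. We call it a {\it rescaling} of the model. Objects that belong to a second model carry a hat.

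Let $\Pi$ be a Poisson process of unit rate and let $F_n(u)=\Pr(\Pi(\nu u)<n)$. For $m\geq1$, define
\begin{equation*}
h_m(s,u)=\sum_{n=0}^\infty p_n(s)F_{n+km}(u),\qquad \phi_m(u)=\E[h_m(T-u,u);\,T>u].
\end{equation*}
Thus, $h_m(s,u)$ is the probability that the $m$th member of a batch arriving at time $s$ is still present at time $s+u$. The next lemma is the transient distributional Little's law, written for batches.

\begin{lemma}\label{little}
Let $J_m(y)=\sum_{j=m}^l\lambda_jy^{j-m}$ and $\Phi_m(z)=\int_0^\infty e^{zu}\phi_m(u)\dd u$. Then,
\begin{equation}\label{L}
P(y)=1+(y-1)\sum_{m=1}^lJ_m(y)\Phi_m(C(y))
\end{equation}
whenever $\re C(y)<0$. If the law has an entire generating function, then the integrals converge absolutely and \eqref{L} holds for all $y$.
\end{lemma}
\begin{proof}
First, let $T=t$ be constant. Give weight $y^n$ to a customer who has $n$ customers behind him at time $t$. The weights of those present add up to $(y^{\N(t)}-1)/(y-1)$.

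The $m$th member of a batch of size $j$ arriving at time $t-u$ is present with probability $h_m(t-u,u)$. This event is independent of the later arrivals. When it occurs, those behind him are $j-m$ members of his batch and all the later arrivals. So, his expected weight is $h_m(t-u,u)y^{j-m}e^{uC(y)}$. Summing over $m$ and $j$ and integrating against $\lambda_j\dd u$ gives \eqref{L}.

For general $T$ and $\re C(y)<0$, we apply Fubini's theorem. If the generating function is entire, then Tonelli's theorem at real $y>1$ shows that $\Phi_1,\dots,\Phi_l$ are finite on $\mathbb{R}$. So, Fubini's theorem applies at every $y$.
\end{proof}

\begin{lemma}\label{asym}
There is a function $\Lambda$, holomorphic for $\re z<0$ and real on the negative axis, such that
\begin{equation}\label{as}
P(y)=\Lambda(z)-\frac{P(0)\nu^k+o(1)}{(-z)^k\,y},\qquad
\Lambda(z)=A(z)+\frac{P(0)\nu^k+o(1)}{(-z)^k}
\end{equation}
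as $z=C(y)\to\infty$ in the sector $|\arg(-z)|\leq\pi/4$. In particular, if $y_1$ and $y_2$ are distinct roots of $C(y)=-s$, then
\begin{equation}\label{two}
\frac{P(y_2)-P(y_1)}{1/y_1-1/y_2}=\frac{P(0)\nu^k+o(1)}{s^k},\quad s\to\infty.
\end{equation}
\end{lemma}
\begin{proof}
Put
\begin{equation*}
\psi_m(u)=\Pr(T>u)-\phi_m(u)=\sum_{n=0}^\infty\E[p_n(T-u);T>u]\Pr(\Pi(\nu u)\geq n+km)
\end{equation*}
and $\Psi_m(z)=\int_0^\infty e^{zu}\psi_m(u)\dd u$. As $u\downarrow0$, we have $\psi_1(u)=(P(0)+o(1))(\nu u)^k/k!$, and $\psi_m(u)=O(u^{2k})$ for $m\geq2$. So, in the sector,
\begin{equation*}
\Psi_1(z)=\frac{P(0)\nu^k+o(1)}{(-z)^{k+1}},\qquad \Psi_m(z)=O(|z|^{-2k-1}),\ m\geq2.
\end{equation*}
Since $(y-1)\sum_mJ_m(y)=z$, Eq. \eqref{L} reads
\begin{equation*}
P(y)=A(z)-(y-1)\sum_{m=1}^lJ_m(y)\Psi_m(z).
\end{equation*}
Here, $(y-1)J_1(y)=(1-1/y)(z+\lambda)$, and $(y-1)J_m(y)=O(|z/y|)$ for $m\geq2$. This gives \eqref{as} with $\Lambda(z)=A(z)-(z+\lambda)\Psi_1(z)$. Finally, the limit points of $y_2/y_1$ are $l$th roots of unity other than $1$, which gives \eqref{two}.
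\end{proof}

\begin{lemma}\label{diff}
Let $b_m=-F_{km}'$ and $\chi(u)=\E[p_0(T-u);T>u]$. For $m\geq1$ and $u\geq0$,
\begin{equation}\label{D}
\phi_m(u)=\E[F_{km}(T);T>u]+\int_u^\infty\Big(\chi b_m+\sum_{j=1}^l\lambda_j(\phi_{m+j}-\phi_m)\Big)(v)\,\dd v,
\end{equation}
and the integrand is non-negative.
\end{lemma}
\begin{proof}
From \eqref{fwd} and $F_n'=\nu(F_{n-1}-F_n)$, we get
\begin{equation*}
\Big(\frac{\partial}{\partial s}-\frac{\partial}{\partial u}\Big)h_m(s,u)=p_0(s)b_m(u)+\sum_{j=1}^l\lambda_j(h_{m+j}-h_m)(s,u)\geq0.
\end{equation*}
Integrate this along the segment $(T-v,v)$, $u\leq v\leq T$, use $h_m(0,T)=F_{km}(T)$, and take expectations.
\end{proof}

\subsection{Single arrivals}
For $l=1$, the server can be absorbed in the clock. Part (i) below is the transient counterpart of the mixed Poisson form of the stationary queue length in Keilson and Servi (1988).

\begin{theorem}\label{single}
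(i) If $l=1$, then for every clock $T$ there is a clock $Z$, stochastically at most $T$, such that $P(y)=\E e^{\lambda Z(y-1)}$.

(ii) Any two queues with single arrivals have the same law at suitable bounded clocks.
\end{theorem}
\begin{proof}
(i) By Lemma \ref{diff}, $\phi_1$ is right continuous and non-increasing. Also, $\phi_1(0)=1$ and $\phi_1(u)\leq\Pr(T>u)$. Take $\Pr(Z>u)=\phi_1(u)$. With $z=\lambda(y-1)$, Eq. \eqref{L} becomes $P(y)=1+z\Phi_1(z)=\E e^{zZ}$.

(ii) Rescale so that $\lambda=1$. If $T$ has a continuous density $f$ on $[0,\tau]$, then \eqref{D} gives
\begin{equation*}
-\phi_1'(u)=F_k(u)f(u)+\int_u^\tau\big(p_0(t-u)b_1(u)+(h_2-h_1)(t-u,u)\big)f(t)\dd t.
\end{equation*}
As an operator on continuous functions $f$, the right hand side differs from the identity by at most $(2\nu+1)\tau$ in the supremum norm. If this number is below $1/2$, the Neumann series gives a positive $f$ with $-\phi_1'=1/\tau$. Its integral is $\phi_1(0)=1$, so it is a density, and $Z$ is uniform on $[0,\tau]$. It remains to use the same small $\tau$ for both queues.
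\end{proof}

\begin{remark}
In particular, the number of customers in the fractional Erlang queue of Ascione {\it et al.} (2020) is mixed Poisson for every $k$ and every $t>0$.
\end{remark}

\section{Time changes with finite exponential moments}\label{s3}
We call a clock {\it light} if $A(s)<\infty$ for all real $s$. We have $\mathcal{L}(t)\leq k\N(t)$, and $\N(t)$ is at most the number of arrivals. Together with \eqref{G}, this gives
\begin{equation}\label{sand}
A(H(x))\leq P(x^k)\leq A(C(x^k)),\quad x\geq1.
\end{equation}
So, $T$ is light if and only if $P$ is entire. If two models have the same law and one clock is light, then so is the other.

We recover $C$ from the growth of $P$ in the direction $\arg y=2\pi/l$. The difficulty is that the $k$ terms in \eqref{PG} may cancel. The following result will be used to exclude this.

\begin{lemma}\label{cone}
Let $|y|\geq1$, $\varphi=\arg y\in(0,\pi)$, $x^k=y$ and
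$S(\tau)=\sum_{n\geq0}y^{-\lfloor n/k\rfloor}\tau^n/n!$. Then,
\begin{equation*}
|S(\tau)|\geq\cos(\varphi/2)\max\{|e^{\tau/x}|,|S'(\tau)|\},\quad\tau\geq0.
\end{equation*}
\end{lemma}
\begin{proof}
For $0\leq j<k$, let $S_j$ be the sum of the terms of $S$ with $n\equiv j\pmod k$. Extend this to $j\in\mathbb{Z}$ by $S_{j+k}=yS_j$. Then, $S_j'=S_{j-1}$ for all $j$.

Call a sequence $(a_j)$ with $a_{j+k}=ya_j$ {\it ordered} if $a_j\in e^{i\vartheta_j}[0,\infty)$ for some non-decreasing real sequence with $\vartheta_{j+k}=\vartheta_j+\varphi$. In that case $a_0,\dots,a_{k-1}$ lie in a sector of opening $\varphi$, and so
\begin{equation}\label{sector}
\Big|\sum_{j=0}^{k-1}a_j\Big|\geq\cos(\varphi/2)\sum_{j=0}^{k-1}|a_j|.
\end{equation}
The sequence $(S_j(0))$ is ordered, with $\vartheta_j=\varphi\lfloor j/k\rfloor$. For $\delta>0$, the step $a_j\mapsto a_j+\delta a_{j-1}$ preserves this property, because the new argument can be chosen in $[\vartheta_{j-1},\vartheta_j]$. As Euler's scheme converges, \eqref{sector} holds for $a_j=S_j(\tau)$.

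Finally, $e^{\tau/x}=\sum_{j=0}^{k-1}x^{-j}S_j$ and $S'=\sum_{j=0}^{k-1}S_{j-1}$. Both have modulus at most $\sum_{j=0}^{k-1}|S_j|$.
\end{proof}

\begin{lemma}\label{growth}
Let $l\geq2$ and let $T$ be light. Assume that $l\geq3$, or $k=1$, or $T$ is bounded. Then, there are points $y_s$ such that, as $s\to\infty$,
\begin{equation*}
y_s\sim(s/\lambda_l)^{1/l}e^{2\pi i/l},\qquad C(y_s)=s+O(1),\qquad\limsup\frac{|P(y_s)|}{A(s)}>0.
\end{equation*}
\end{lemma}
\begin{proof}
Let $x_s$ be the root of $H(x)=s$ with $x_s\sim(s/\lambda_l)^{1/(kl)}e^{2\pi i/(kl)}$, and put $y_s=x_s^k$. The first two assertions are immediate.

If $x^k=y_s$, then $H(x)=s+\nu(1/x-1/x_s)$. For $l\geq3$ and $k\geq2$, the limiting argument of $x_s$ is less than $\pi/k$. So, for some $c>0$ and all large $s$,
\begin{equation}\label{gap}
\re H(x)\leq s-c/|x_s|\quad\text{if }x^k=y_s,\ x\neq x_s.
\end{equation}
Thus, in each of the three cases, the second term of \eqref{G} at $t=T$ is $O(e^{sT}/s)$ with a non-random constant. Also, $w(x)=o(s)$. Write $\E_sX=\E(Xe^{sT})/A(s)$. From \eqref{w} and \eqref{PG}, we obtain
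\begin{equation*}
\frac{P(y_s)}{A(s)}=\E_s\Xi_s(\nu T)+o(1),
\end{equation*}
where, with $S$ as in Lemma \ref{cone} for $y=y_s$,
\begin{equation*}
\Xi_s(\tau)=\sum_{x^k=y_s}w(x)e^{\tau(1/x-1/x_s)}=e^{-\tau/x_s}S(\tau).
\end{equation*}
If $k=1$, then $\Xi_s=1$. If $T$ is bounded, it suffices that $\Xi_s(\tau)\to\sum_{n<k}\tau^n/n!\geq1$ uniformly on bounded intervals.

It remains to take $l\geq3$ and $k\geq2$. The function $a(s)=\E_sT=(\log A)'(s)$ is non-decreasing. We consider two cases.

Suppose that $a(s-1)/|x_s|\to\infty$ along a sequence. Along it,
\begin{equation*}
\E_se^{-cT/|x_s|}=\frac{A(s-c/|x_s|)}{A(s)}\leq e^{-ca(s-1)/|x_s|}\to0.
\end{equation*}
All the $k$ roots satisfy $|w(x)|\sim|x_s|^{k-1}/k$. So, \eqref{gap} gives $\E_s\Xi_s(\nu T)\sim w(x_s)$, which tends to infinity.

Otherwise, $a(s)=O(s^{1/(kl)})=o(s)$. Hence, $a(s+4\nu)-a(s-4\nu)\to0$ along some sequence. Put $X=4\nu(T-a(s))$. Along this sequence,
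\begin{equation*}
1\leq\E_se^{\pm X}\leq e^{4\nu(a(s+4\nu)-a(s-4\nu))}\to1.
\end{equation*}
So, $\E_s(\cosh X-1)\to0$, and therefore $\E_s(e^{|X|}-1)\to0$. As $\arg y_s\to2\pi/l\leq2\pi/3$, Lemma \ref{cone} gives $|\Xi_s|\geq1/3$ and $|\Xi_s'/\Xi_s|\leq4$ on $[0,\infty)$ for large $s$. Thus,
\begin{equation*}
\Big|\frac{\Xi_s(\nu T)}{\Xi_s(\nu a(s))}-1\Big|\leq e^{|X|}-1.
\end{equation*}
It follows that $|\E_s\Xi_s(\nu T)|\geq1/3+o(1)$ along the sequence.
\end{proof}

\begin{lemma}\label{comp}
Let a model satisfy the assumptions of Lemma \ref{growth}, and let a second model have the same law. Then, $l$ divides $\hat l$. If $\hat l=l$, $\hat\lambda_l=\lambda_l$ and $\hat C\neq C$, then the leading coefficient of $\hat C-C$ is negative.
\end{lemma}
\begin{proof}
For large $s$, define $r\geq2$ by $C(r)=s-s^{1/(2l)}$. Then, $y_s\sim re^{2\pi i/l}$. Suppose that $\re\hat C(y_s)\leq\hat C(r)$. We apply \eqref{L} to the second model, using $\hat\phi_m\geq0$ and $|\hat J_m(y_s)|\leq|y_s|^{\hat l-1}\hat J_m(r)$. Then we apply \eqref{sand} to the first model. This gives
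\begin{equation*}
|P(y_s)-1|\leq2|y_s|^{\hat l}P(r)\leq2|y_s|^{\hat l}A(s-s^{1/(2l)})\leq2|y_s|^{\hat l}e^{-s^{1/(2l)}\E T}A(s).
\end{equation*}
By Lemma \ref{growth}, this cannot hold for all large $s$. So, there are arbitrarily large $s$ with
\begin{equation}\label{ineq}
\re\hat C(y_s)>\hat C(r).
\end{equation}
The leading terms give $\cos(2\pi\hat l/l)\geq1$, that is, $l$ divides $\hat l$.

For the second assertion, let $\beta y^n$ be the leading term of $\hat C-C$. As this polynomial vanishes at $1$, we have $1\leq n<l$. Also, $C(y_s)-C(r)=O(r^{1/2})$. Thus, \eqref{ineq} becomes
\begin{equation*}
\beta\big(\cos(2\pi n/l)-1\big)r^n+o(r^n)>0,
\end{equation*}
and so $\beta<0$.
\end{proof}

\begin{theorem}\label{main}
Let $l\geq2$, $\mu>0$ and let $T$ be light. If $l=2$, assume also that $T$ is bounded or that $\Pr(T\leq u)\sim f_0u$ as $u\downarrow0$ for some $f_0\in(0,\infty)$. Then, every model with the same law is a rescaling of this one.
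\end{theorem}
\begin{proof}
Take a second model with the same law. Its clock $\hat T$ is light.

{\it Step 1: the arrival rates.} Rescale both models so that $\lambda_l=\hat\lambda_{\hat l}=1$. We show that $\hat C=C$.

If $l\geq3$, then $\hat l\geq3$ by Lemma \ref{comp}. So, that lemma applies with the models in either order. It gives $\hat l=l$, and then $\hat C=C$, because $\hat C-C$ and $C-\hat C$ cannot both have a negative leading coefficient.

Let $l=2$. Then, $\hat l\leq2$, as otherwise $\hat l$ would divide $2$. If $T\leq t_0$, Lemma \ref{comp} gives $\hat l=2$. By \eqref{sand},
\begin{equation*}
\log\hat A(\hat H(x))\leq t_0C(x^{\hat k})=O(\hat H(x)),\quad x\to\infty.
\end{equation*}
So, $\hat T$ is bounded, and again the lemma applies in either order.

Now, let $l=2$ and $\Pr(T\leq u)\sim f_0u$. Then, $A(z)\sim-f_0/z$ in the sector of Lemma \ref{asym}. Put $\kappa=P(0)\nu$ if $k=1$ and $\kappa=0$ otherwise, and let $c=f_0+\kappa>0$. By \eqref{as},
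\begin{equation}\label{l2}
P(y)=\Lambda(z)+\frac{\kappa+o(1)}{zy},\qquad\Lambda(z)\sim-\frac cz.
\end{equation}
In particular, $y^2P(y)\to-c$ at both ends of the imaginary axis. If $\hat l=1$, Theorem \ref{single} shows that $P$ is bounded in the left half-plane and positive on the real axis. The Phragm\'en--Lindel\"of and Lindel\"of theorems then give $y^2P(y)\to-c$ along the negative axis, which is a contradiction. So, $\hat l=2$.

Take $y=-\hat\lambda_1/2+iv$ with $v\to\infty$. Then, $\hat C(y)$ is real, and \eqref{as} for the second model gives $v^3\im P(y)\to\hat\kappa$. For the first model, $z=C(y)\sim-v^2$ and $\im z=(\lambda_1-\hat\lambda_1)v$. By Cauchy's estimate, $\Lambda'(z)\sim c/z^2$ in a smaller sector. Hence,
\begin{equation*}
v^3\im\Lambda(z)=v^3\im\big(\Lambda(z)-\Lambda(\re z)\big)\to c(\lambda_1-\hat\lambda_1).
\end{equation*}
With \eqref{l2}, this gives
\begin{equation*}
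c(\lambda_1-\hat\lambda_1)+\kappa=\hat\kappa.
\end{equation*}
If $\hat\lambda_1>\lambda_1$, then $\kappa>0$, so $k=1$, and Lemma \ref{comp} gives $\hat\lambda_1<\lambda_1$. If $\lambda_1>\hat\lambda_1$, then $\hat k=1$, and we reach the same contradiction with the models exchanged. Thus, $\hat C=C$.

{\it Step 2: the service system.} If $\hat\mu=0$, then $P(y)=\hat A(C(y))$. The left hand side of \eqref{two} then vanishes, which is impossible as $\mu>0$. So, $\hat\mu>0$, and \eqref{two} for the two models gives $\hat k=k$ and $\hat\mu=\mu$.

{\it Step 3: the clock.} By \eqref{L}, for all but finitely many $z$, the polynomial
\begin{equation*}
y\mapsto\sum_{m=1}^lJ_m(y)\big(\Phi_m(z)-\hat\Phi_m(z)\big)
\end{equation*}
vanishes at the $l$ distinct roots of $C(y)=z$. Since $J_m$ has degree $l-m$, we get $\phi_m=\hat\phi_m$ for $1\leq m\leq l$.

Put $d_m=\phi_m-\hat\phi_m$ and $d=\chi-\hat\chi$. Then, $d_1=d_2=0$, and $d_m(0)=0$ for all $m$. By \eqref{D} with $m=1$, the difference of the distributions of $T$ and $\hat T$ has a density $f$. So, each $d_m$ is absolutely continuous, and almost everywhere
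\begin{equation}\label{dm}
-d_m'=fF_{km}+d\,b_m+\sum_{j=1}^l\lambda_j(d_{m+j}-d_m).
\end{equation}
Let $\rho(u)=\sup_m|d_m(u)|\leq1$. Then, $|fF_{km}+d\,b_m|\leq\lambda\rho$ for $m=1,2$.

With $\pi_n=\Pr(\Pi(\nu u)=n)$, we have $b_m=\nu\pi_{km-1}$, and $\pi_{k-1}\pi_{n+k}\geq\pi_{2k-1}\pi_n$ for $n<k$. So, the determinant of these two linear forms in $(d,f)$ satisfies
\begin{equation*}
b_1F_{2k}-b_2F_k\geq b_1F_k.
\end{equation*}
On any bounded interval, it follows that $|f|+|d|=O(u^{1-k}\rho)$. For $m\geq3$, both $F_{km}-F_{2k}$ and $b_m-b_2$ are $O(u^{2k-1})$ there, uniformly in $m$. Subtracting the case $m=2$ from \eqref{dm} therefore gives $|d_m'|=O(\rho)$, uniformly in $m$. By Gronwall's inequality, $\rho=0$. Hence, $f=0$.
\end{proof}

\subsection{The inverse stable time change}
For $0<\alpha<1$, let $D_\alpha$ be a subordinator with $\E e^{-zD_\alpha(u)}=e^{-uz^\alpha}$, independent of the queue. Let $Y_\alpha(t)=\inf\{u\geq0:D_\alpha(u)>t\}$, and put $Y_1(t)=t$.

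\begin{theorem}\label{stable}
Let $l\geq2$, $k\geq1$, $\mu>0$, $0<\alpha\leq1$ and $t>0$. Suppose that $\hat\N(\hat T)$ has the distribution of $\N(Y_\alpha(t))$ for some queue $(\hat C,\hat k,\hat\mu)$ and some clock $\hat T$. Then, $\hat\mu>0$ and
\begin{equation*}
\hat l=l,\qquad\hat k=k,\qquad\frac{\hat\lambda_j}{\hat\mu}=\frac{\lambda_j}{\mu}\ \ (1\leq j\leq l),\qquad\hat\mu\hat T\overset{d}{=}\mu Y_\alpha(t).
\end{equation*}
\end{theorem}
\begin{proof}
For $\alpha=1$, the clock is bounded. For $\alpha<1$ and every $z>0$,
\begin{equation*}
\Pr(Y_\alpha(t)>u)\leq\Pr(D_\alpha(u)\leq t)\leq e^{zt-uz^\alpha},
\end{equation*}
so the clock is light. By the tail asymptotics of the stable law,
\begin{equation*}
\Pr(Y_\alpha(t)\leq u)=\Pr(D_\alpha(1)\geq tu^{-1/\alpha})\sim\frac{ut^{-\alpha}}{\Gamma(1-\alpha)},\quad u\downarrow0.
\end{equation*}
So, Theorem \ref{main} applies in both cases.
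\end{proof}

\begin{remark}
For $l\geq2$, no choice of time change reduces the probabilities in Theorems 2.2 and 3.3 of Pote and Kataria (2025a) to those of an Erlang queue with fewer phases or smaller batches. For $l=1$, the conclusion of Theorem \ref{stable} fails for every $k$, $\alpha$ and $t$, by Theorem \ref{single}.
\end{remark}

\begin{remark}
The second model enters the proof of Lemma \ref{comp} only through Lemma \ref{little}, whose proof works for any service time distribution. So, for $l\geq3$ and a light clock, any $M^X/G/1$ queue with bounded batches that starts empty and reproduces the law at some clock has a largest batch size divisible by $l$.
\end{remark}

\begin{remark}
We do not know whether the additional assumption for $l=2$ in Theorem \ref{main} is needed.
\end{remark}

\section{Arbitrary time changes}\label{s4}
Let $\mu>0$ and let $T$ be exponential with rate $q$. Let $\theta\in(0,1)$ be the unique root of $H(x)=q$ in the unit disc. The Laplace transform of $p_0$ at $q$ equals $\theta/(\nu(1-\theta))$ (see Pote and Kataria (2025a), Section 2). So, \eqref{G} gives the rational function
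\begin{equation}\label{exp}
\E G(x,T)=\frac{q(1-\theta/x)}{(1-\theta)(q-H(x))},\quad|x|\leq1.
\end{equation}
We first show that one finite exponential moment is not enough in Theorem \ref{main}.

\begin{proposition}
For every $l$, there is a continuum of models with $k=1$ and exponential clocks that have the same law and are not rescalings of one another.
\end{proposition}
\begin{proof}
Let $R(y)=\sum_{j=1}^l\beta_jy^j$, where $\beta_1>\dots>\beta_l>\beta_{l+1}=0$ and $R(1)<1$. For $0<\theta<1$, take
\begin{equation*}
\lambda_j=\beta_j-\theta\beta_{j+1},\qquad\mu=\theta,\qquad q=(1-\theta)(1-R(1)).
\end{equation*}
Then, $q-H(y)=(1-\theta/y)(1-R(y))$. By \eqref{exp}, $P(y)=(1-R(1))/(1-R(y))$. This does not depend on $\theta$, whereas $\lambda_l/\mu=\beta_l/\theta$ does.
\end{proof}

\subsection{Known batch size distribution}
If two models have the same batch size distribution, we may rescale them to have the same $C$. We call $C$ {\it determining} if any two models with this $C$, with positive service rates and with the same law have the same $k$ and $\mu$. No condition is put on the clocks.

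The set $\{y\in\mathbb{C}:\re C(y)\leq0\}$ contains the closed unit disc. Let $K$ be its connected component that contains this disc.

\begin{theorem}\label{crit}
The polynomial $C$ is determining if and only if it is not one-to-one on $K$. If it is one-to-one on $K$, then there is a $q>0$ with the following property. For every $k$ and all sufficiently small $\mu,\hat\mu>0$, the law of $(C,k,\mu)$ at an exponential clock of rate $q$ is also the law of $(C,1,\hat\mu)$ at some clock.
\end{theorem}
\begin{proof}
The set $\{\re C\leq0\}$ is closed and semi-algebraic, so it has finitely many components, all closed. By continuity of roots, the number of roots of $C(y)=z$ in $K$, counted with multiplicity, is the same for all $z$ with $\re z\leq0$. It equals one exactly when $C$ is one-to-one on $K$.

Suppose that this number is at least two, and let $\mu>0$. If $y\in K$, $|y|\geq1$ and $y\neq1$, then $\re H(x)<0$ for every $k$th root $x$ of $y$. By \eqref{G} and \eqref{PG}, $P(\cdot,t)$ is bounded near such a point, uniformly in $t$. The same is true in the open unit disc. Thus, $P$ is holomorphic near $K\setminus\{1\}$. This set is connected, since $C'(1)\neq0$ makes $K$ homeomorphic to a half-disc near $1$. So, two models with the same law have the same $P$ on $K\setminus\{1\}$. For large $s$, we can take both $y_1$ and $y_2$ in \eqref{two} from this set. This determines $k$ and $\mu$.

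Now, suppose that $C$ is one-to-one on $K$. Then, $C'\neq0$ on $K$. Choose $q>0$ such that no critical value of $C$ has real part in $(0,5q)$. The inverse $g$ of $C|_K$ extends holomorphically to $\re z<5q$. Put
\begin{equation*}
\Omega=g(\{\re z<4q\})\supset K,\qquad r=g(q)^{1/k}>1,\qquad\omega=e^{2\pi i/k}.
\end{equation*}
Let $P$ denote the rational function that generates the law of $(C,k,\mu)$ at the exponential clock. We construct the second clock in four steps. In Steps 1--3, limits are taken as $(\mu,\hat\mu)\to(0,0)$, and the $O$-estimates are uniform for small $\mu,\hat\mu$.

{\it Step 1: the poles of $P$.} By \eqref{PG} and \eqref{exp},
\begin{equation*}
P(y)=\frac{q}{1-\theta}\sum_{x^k=y}\frac{w(x)}{Q(x)},\qquad Q(x)=\frac{x(q-H(x))}{x-\theta}.
\end{equation*}
Here, $\theta\leq\nu/q\to0$, and $Q$ is a polynomial of degree $kl$ that tends to $q-C(x^k)$. So, exactly $k$ zeros of $Q$ have their $k$th power in $\overline\Omega$. These are simple zeros $x_j\to r\omega^j$, $0\leq j<k$, and $x_0$ is real. The points
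\begin{equation*}
y_j=x_j^k=g\big(q+\nu(1-1/x_j)\big)
\end{equation*}
are distinct, and $y_j-y_0=O(\nu)$. They are the only poles of $P$ in $\overline\Omega$. They are simple, and their residues tend to $-qw(r\omega^j)/C'(r^k)$.

Also, $P\to q/(q-C)$ locally uniformly away from the zeros of $q-C$. Applying \eqref{w} to the expansion of $1/Q$ at infinity shows that $PC$ is holomorphic at infinity. Hence, for large $|y|$,
\begin{equation}\label{Pinf}
P(y)=-\frac{\gamma}{C(y)}+O(|y|^{-l-1}),\qquad\text{where }\gamma\to q.
\end{equation}

{\it Step 2: the transform of the second clock.} Let $\hat H(y)=C(y)+\hat\mu(1/y-1)$, where $2\hat\mu<q$. For $\re z<3q$, we have $|\hat\mu(1-y)|<|y(C(y)-z)|$ on $\partial\Omega$ and for large $|y|$. By Rouch\'e's theorem, $\hat H(y)=z$ has exactly two roots $\xi,\eta$ in $\Omega$. They tend to $g(z)$ and $0$, locally uniformly in $z$. Define
\begin{equation}\label{M}
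M(z)=\frac{\xi(1-\eta)P(\xi)-\eta(1-\xi)P(\eta)}{\xi-\eta}.
\end{equation}
This expression is symmetric in $\xi,\eta$, and its singularity at $\xi=\eta$ is removable. So, $M$ is holomorphic for $\re z<3q$, except at the points
\begin{equation*}
z_j=\hat H(y_j)=q+\nu(1-1/x_j)+\hat\mu(1/y_j-1).
\end{equation*}
The point $z_0$ is real, and
\begin{equation}\label{zj}
z_0\to q,\qquad\frac{z_j-z_0}{\nu}\to\frac{1-\omega^{-j}}{r}.
\end{equation}
By Step 1, the principal part of $M$ at $z_j$ is $R_j/(z_j-z)$, where $R_j\to qw(r\omega^j)$. Further, $M(z)\to q/(q-z)$ locally uniformly on the line $\re z=2q$. The function $M$ is real on the real axis. As $y=1$ is a root for $z=0$, we have $M(0)=1$.

For large $|z|$, exactly one root lies in the unit disc. It is $\eta=\hat\mu/z+O(|z|^{-2})$, and the other root satisfies $C(\xi)=z+O(1)$. By \eqref{Pinf},
\begin{equation}\label{Minf}
M(z)=\frac{\hat\mu P(0)-\gamma}{z}+O(|z|^{-1-1/l}).
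\end{equation}

{\it Step 3: positivity.} Put $R_*=\gamma-\hat\mu P(0)-\sum_jR_j$. By \eqref{w}, $\sum_jR_j\to q$, and so $R_*\to0$. The function
\begin{equation*}
M_0(z)=M(z)-\sum_{j=0}^{k-1}\frac{R_j}{z_j-z}-\frac{R_*}{3q-z}
\end{equation*}
is holomorphic for $\re z<3q$. By \eqref{Minf}, it is $O(|z|^{-1-1/l})$ for large $|z|$. It tends to $0$ locally uniformly on the line $\re z=2q$, and hence in $L^1$ on that line. By Cauchy's formula, $M(z)=\int_0^\infty e^{zt}f(t)\dd t$ for $\re z<q/2$, where
\begin{equation*}
f(t)=\sum_{j=0}^{k-1}R_je^{-z_jt}+R_*e^{-3qt}+\frac1{2\pi i}\int_{2q-i\infty}^{2q+i\infty}M_0(\zeta)e^{-\zeta t}\dd\zeta.
\end{equation*}
The function $f$ is real, and its last two terms are $o(1)e^{-2qt}$, uniformly in $t\geq0$. For $j\neq0$, the second limit in \eqref{zj} has a positive real part. So, uniformly in $t\geq0$,
\begin{align*}
e^{z_0t}f(t)&=q\sum_{j=0}^{k-1}w(r\omega^j)e^{\nu t(\omega^{-j}-1)/r}+o(1)\\
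&=qe^{-\nu t/r}\sum_{n=0}^\infty\frac{(\nu t)^n}{n!}r^{-k\lfloor n/k\rfloor}+o(1)\geq q+o(1),
\end{align*}
where we have used \eqref{w} and $r>1$. Thus, $f$ is positive for small $\mu,\hat\mu$. As $M(0)=1$, it is the density of a clock $\hat T$.

{\it Step 4: the laws agree.} Fix such $\mu,\hat\mu$, and let $\hat P$ belong to $(C,1,\hat\mu)$ with the clock $\hat T$. By \eqref{G}, for $\re\hat H(y)<q/2$,
\begin{equation}\label{Phat}
\hat P(y)=M(\hat H(y))+(1-1/y)W(\hat H(y)),
\end{equation}
where $W(z)=\hat\mu\,\E\int_0^{\hat T}\hat p_0(u)e^{(\hat T-u)z}\dd u$. As $P(1)=\hat P(1)=1$, the function
\begin{equation*}
\Delta(y)=\frac{y(P(y)-\hat P(y))}{y-1}
\end{equation*}
is holomorphic in the unit disc and on $\{y\in\Omega\setminus\{0\}:\re\hat H(y)<q/2\}$.

For $z\neq0$, Eq. \eqref{M} says that $y(P(y)-M(z))/(y-1)$ has the same value at $\xi$ and $\eta$. By \eqref{Phat} and continuity, $\Delta(\xi)=\Delta(\eta)$ whenever $\re z<q/2$. The common value $\delta(z)$ equals $(\Delta(\xi)+\Delta(\eta))/2$, so it is holomorphic there.

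For $\re z>0$, Rouch\'e's theorem shows that $\hat H(y)=z$ has exactly one root $\hat\theta(z)$ in the unit disc. So, $\Delta(\hat\theta(z))$ continues $\delta$ to an entire function. As $z\to\infty$, the root in the unit disc tends to $0$, and hence $\delta(z)\to\Delta(0)=0$. By Liouville's theorem, $\delta=0$. Since $\hat\theta$ is not constant, $\hat P=P$ in the unit disc.
\end{proof}

\begin{theorem}\label{parity}
If $l$ is even or $l=3$, then every $C$ is determining. If $l=1$, then none is. If $l\geq5$ is odd, then there is a non-empty open set of positive rates $(\lambda_1,\dots,\lambda_l)$ for which $C$ is not determining.
\end{theorem}
\begin{proof}
We use Theorem \ref{crit}. The case $l=1$ is immediate.

Suppose that $C$ is one-to-one on $K$, with inverse $g$. As $K$ is symmetric under conjugation, $g$ is real on $(-\infty,0]$. It is also continuous, injective and unbounded there, with $g(0)=1$ and $g(-\lambda)=0$. Hence, $(-\infty,1]\subset K$, and $C'>0$ on this interval. For even $l$, this is impossible.

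For $l=3$, let $y_0=-\lambda_2/(3\lambda_3)\leq0$, so that $y_0\in K$ and $C''(y_0)=0$. Then,
\begin{equation*}
C(y_0+iv)=C(y_0)+i\big(C'(y_0)v-\lambda_3v^3\big),\quad v\in\mathbb{R}.
\end{equation*}
So, the line $y_0+i\mathbb{R}$ lies in $K$, and $C$ takes the value $C(y_0)$ at three of its points. This is a contradiction.

Finally, let $l=2n+1$ with $n\geq2$. For $\varepsilon>0$, put
\begin{equation*}
R_\varepsilon(y)=\int_0^y(1+v^2)^n\dd v+\varepsilon\Big(2y^4+\sum_{j=1}^ny^{2j}\Big).
\end{equation*}
The coefficients of $y,y^2,\dots,y^l$ are positive. As $\varepsilon\to0$, every critical point of $R_\varepsilon$ has the form $\zeta=\pm i+O(\varepsilon^{1/n})$. At $\pm i$, the integral is purely imaginary and its first $n$ derivatives vanish, while the bracket is real and at least $1$. Thus,
\begin{equation*}
\re R_\varepsilon(\zeta)\geq\varepsilon-O(\varepsilon^{1+1/n})>0
\end{equation*}
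for small $\varepsilon$. Fix such an $\varepsilon$, and take $C(y)=R_\varepsilon(\sigma y)-R_\varepsilon(\sigma)$ with $\sigma>0$ small. All critical values of $C$ then have a positive real part. So, $C$ is an unramified covering of the closed left half-plane, which is simply connected. Hence, $C$ is one-to-one on $K$. The condition on the critical values is preserved under small changes of the rates.
\end{proof}

\begin{remark}
For odd $l\geq5$, the counterexamples exist for every $k$, and they use an exponential clock on one side. By Theorem \ref{main}, there are none in which either clock is light.
\end{remark}

\end{document}
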